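# A short proof of convergence of the dual greedy algorithm for tame convex functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ganichev and Kalton proved that the weak dual greedy algorithm, with any dictionary and any fixed weakness, converges in norm to the minimizer of a continuous tame convex function on a Banach space, provided the function tends to infinity at infinity. We give a short elementary proof, based on one inequality that compares a step with its half. We also give direct proofs of their applications: the algorithm converges in every space with property $(\Gamma)$, and these spaces include the Schatten ideals $\mathcal S_p$ for $1<p<\infty$ and the Banach lattices that are $p$-convex and $q$-concave with constants one for some $1<p\le q<\infty$.

## Contents

1. Introduction
2. Tame convex functions
3. Convergence of the algorithm
4. Property $(\Gamma)$
5. Spaces with property $(\Gamma)$

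References

## 1. Introduction

Let $X$ be a real Banach space; complex spaces will be regarded as real ones. A *dictionary* is a set $D=-D$ of unit vectors whose linear span is dense in $X$. A function $f:X\to\mathbb R$ is *proper* if $f(x)\to\infty$ as $\|x\|\to\infty$.

Let $f$ be proper, continuous, convex and Gâteaux differentiable. Fix a *weakness* $0<c<1$ and a point $x_0\in X$. At its $n$th step the *weak dual greedy algorithm* picks $d_n\in D$ with

$$
\langle d_n,\nabla f(x_{n-1})\rangle\ge c\sup_{d\in D}\langle d,\nabla f(x_{n-1})\rangle, \tag{1.1}
$$

and moves to $x_n=x_{n-1}-t_nd_n$, where $t_n\ge0$ is chosen so that

$$
f(x_n)=\min_{t\ge0}f(x_{n-1}-td_n). \tag{1.2}
$$

If the norm is Gâteaux differentiable away from $0$, we may take $f(x)=\frac12\|x\|^2$. We say that the algorithm *converges in $X$* if, for this $f$, we always have $x_n\to0$, whatever $D$, $c$, $x_0$ and the choices of $d_n$.

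The Hilbert space case goes back to Huber [7] and Jones [8]. In [5], Ganichev and Kalton proved convergence in spaces with a Fréchet differentiable norm and *property $(\Gamma)$*, among them $L_p$ for $1<p<\infty$. This property asks that the norm be Gâteaux differentiable away from $0$, with gradient $J$, and that for some constant $C$

$$
\langle h,J(x+h)\rangle\le C(\|x+h\|-1)\qquad\text{whenever }\|x\|=1,\ \langle h,Jx\rangle=0. \tag{1.3}
$$

In [6] they called a convex function *tame* if, for some $\gamma\ge2$ and all $u,v\in X$,

$$
f(u+2v)+f(u-2v)-2f(u)\le\gamma\big(f(u+v)+f(u-v)-2f(u)\big). \tag{1.4}
$$

Their convergence theorem [6, Theorem 3.6] says that a proper continuous tame convex function has a unique minimizer, to which the algorithm converges in norm. They also showed that Fréchet differentiability need not be assumed in [5], and that $(\Gamma)$ holds in $\mathcal S_p$ for $1<p<\infty$ and in lattices that are $p$-convex and $q$-concave with constants one, $1<p<q<\infty$.

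The proof in [6] first establishes a differential characterization of tameness and Hölder continuity of the gradient, and obtains the minimizer from an ultraproduct. It then treats convergent and divergent $\sum t_n$ separately, the latter through a subsequence of gradients and its weak\* cluster points. The Schatten ideals are reached through an inequality for convex polynomials, Fenchel duality and complex interpolation.

We need none of these steps. Tameness implies at once that halving an increment reduces the error of linear approximation by a fixed factor smaller than $\frac12$ (Lemma 2.1). This gives a single estimate, (3.1), which is used twice to show that $f(x_n)\to\inf f$ (Theorem 3.1). Iterating (1.4) shows that minimizing sequences are Cauchy (Lemma 2.2), and the theorem follows (Theorem 3.2). For a norm, the halving inequality follows from $(\Gamma)$ by an identity (Section 4). For $\mathcal S_p$, property $(\Gamma)$ is an average of scalar inequalities (Theorem 5.1). The lattice case is Theorem 5.2. The other results of [6], such as those on Orlicz spaces and interpolation, are not used or reproved.

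Several ingredients have earlier sources. The computation in Lemma 2.1 is the one behind [6, (2.4)]. Condition (4.1) and the scalar inequality (5.3) are also from [6], and the logarithmic estimate in Section 3 is the Abel–Dini argument used there. Estimate (3.2) is Temlyakov's [11, Lemma 3.1], applied by him to other step-size rules; the idea appears for Hilbert space in DeVore and Temlyakov [3]. Identity (5.2) is the standard computation behind Klein's trace inequality; see [2, 4]. Approximate symmetry of Bregman distances, which we use in Sections 4 and 5, was studied by Kindermann [9], who proved it for $\|\cdot\|_p^p$ on $L_p$. For the related engulfing property in finite dimensions see [1]. All the estimates that we borrow are proved below.

Section 5 of the arXiv version of [11] also states convergence of the values $f(x_n)$ under exact line search for general uniformly smooth functions with gradient bounded on the initial sublevel set. The argument there controls auxiliary step lengths, whereas the lengths $t_n$ actually taken are the ones that enter (3.2). We do not see how to pass from the former to the latter, and we make no use of that statement.

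## 2. Tame convex functions

A continuous convex function $f$ has a subgradient at every point, by the Hahn–Banach theorem. Choose one, $x^*$, at each $x$, and put

$$
B_x(h)=f(x+h)-f(x)-\langle h,x^*\rangle .
$$

Then $B_x$ is convex and nonnegative, and $B_x(0)=0$. In particular $B_x(h/2)\le\frac12B_x(h)$. We say that $f$ has the *halving property* if, for some choice of subgradients and some $0<\theta<1$,

$$
B_x(h/2)\le\tfrac{\theta}{2}B_x(h),\qquad x,h\in X.
$$

By iteration,

$$
2^kB_x(2^{-k}h)\le\theta^kB_x(h),\qquad k\ge1. \tag{2.1}
$$

Since $B_x$ is bounded near $0$, this gives $B_x(h)=o(\|h\|)$. So such an $f$ is Fréchet differentiable, with $\nabla f(x)=x^*$.

**Lemma 2.1.** *Every continuous tame convex function has the halving property.*

**Proof.** The function $B=B_x$ differs from a translate of $f$ by an affine function, so it satisfies (1.4). Taking $u=v=h$, we get

$$
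B(3h)+B(-h)-2B(h)\le\gamma\big(B(2h)-2B(h)\big).
$$

The left side is at least $B(h)$, because $B(3h)\ge3B(h)$ and $B(-h)\ge0$. Hence $B(2h)\ge(2+\gamma^{-1})B(h)$, and $\theta=2\gamma/(2\gamma+1)$ works. $\square$

**Lemma 2.2.** *A proper continuous tame convex function has a unique minimizer, and every minimizing sequence converges to it in norm.*

**Proof.** The function $f$ is proper and has a continuous affine minorant, so it is bounded below. Assume that $\inf f=0$. Then (1.4) gives

$$
f(u+2v)+f(u-2v)\le\gamma\big(f(u+v)+f(u-v)\big).
$$

Choose $R>0$ with $f(w)\ge1$ whenever $\|w\|\ge R$. Suppose that $\|x-y\|\ge2^{1-k}R$ for some $k\ge1$, and write $x=u+v$, $y=u-v$. One of the vectors $u\pm2^kv$ has norm at least $R$, so

$$
1\le f(u+2^kv)+f(u-2^kv)\le\gamma^k\big(f(x)+f(y)\big).
$$

Thus $f(x)+f(y)<\gamma^{-k}$ forces $\|x-y\|<2^{1-k}R$. It follows that minimizing sequences are Cauchy and that there is at most one minimizer. Completeness and continuity finish the proof. $\square$

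## 3. Convergence of the algorithm

**Theorem 3.1.** *Let $f$ be a proper continuous convex function with the halving property. For any dictionary, weakness $0<c<1$ and initial point, the weak dual greedy algorithm satisfies $f(x_n)\to\inf f$.*

**Proof.** Put

$$
\sigma_n=\langle d_n,\nabla f(x_{n-1})\rangle,\qquad \delta_n=f(x_{n-1})-f(x_n)\ge0.
$$

By (1.2) we have $B_{x_{n-1}}(-td_n)\ge t\sigma_n-\delta_n$ for all $t\ge0$. So (2.1), with $h=-sd_n$, gives

$$
(1-\theta^k)\,s\sigma_n\le2^k\delta_n+\theta^k\big(f(x_{n-1}-sd_n)-f(x_{n-1})\big),\qquad s\ge0,\ k\ge1. \tag{3.1}
$$

Suppose that $f(x_n)$ decreases to a limit $L>\inf f$. Then $\sum\delta_n<\infty$. By density and continuity there is a point $z=x_0-\sum_{j=1}^m a_je_j$, with $e_j\in D$, such that $\varepsilon=L-f(z)>0$. Put

$$
A_n=|a_1|+\dots+|a_m|+t_1+\dots+t_n,
$$

and note that $A_0>0$ because $z\ne x_0$. The vector $x_{n-1}-z$ is a combination of elements of $D$ with coefficients of total absolute value at most $A_{n-1}$. Convexity and (1.1) therefore give

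$$
\varepsilon\le f(x_{n-1})-f(z)\le\langle x_{n-1}-z,\nabla f(x_{n-1})\rangle\le A_{n-1}\sigma_n/c. \tag{3.2}
$$

First apply (3.1) with $k=1$ and $s=t_n$. Its last term is then nonpositive, so $(1-\theta)t_n\sigma_n\le2\delta_n$. Together with (3.2), this yields

$$
\log\frac{A_n}{A_{n-1}}\le\frac{t_n}{A_{n-1}}\le\frac{2\delta_n}{(1-\theta)c\varepsilon}.
$$

Summing, we find that $A=\sup_n A_n$ is finite. Hence $(x_n)$ converges in norm, and $\sigma_n\ge c\varepsilon/A$ by (3.2).

Since $f$ is continuous at $\lim x_n$, there is $r>0$ such that $f(x_{n-1}-rd_n)-f(x_{n-1})\le1$ for all large $n$. Now apply (3.1) with $s=r$ and let $n\to\infty$. We obtain

$$
(1-\theta^k)\,rc\varepsilon/A\le\theta^k\qquad\text{for every }k\ge1,
$$

which is false for large $k$. $\square$

**Theorem 3.2** (Ganichev and Kalton). *Let $f$ be a proper continuous tame convex function on a Banach space. Then $f$ is Fréchet differentiable and has a unique minimizer $a$. For any dictionary, weakness $0<c<1$ and initial point, the weak dual greedy algorithm satisfies $\|x_n-a\|\to0$.*

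**Proof.** By Lemma 2.1, $f$ has the halving property. So it is Fréchet differentiable, and $(x_n)$ is a minimizing sequence by Theorem 3.1. Now apply Lemma 2.2. $\square$

## 4. Property $(\Gamma)$

A *norming map* assigns to each unit vector $x$ a functional $Jx$ with $\|Jx\|=\langle x,Jx\rangle=1$. Without assuming any smoothness, consider the following condition: there are a norming map $J$ and a constant $K\ge1$ such that

$$
1-\langle y,Jx\rangle\le K\big(1-\langle x,Jy\rangle\big),\qquad\|x\|=\|y\|=1. \tag{4.1}
$$

**Lemma 4.1.** *If (4.1) holds, then $f(x)=\frac12\|x\|^2$ has the halving property.*

**Proof.** Write $x=su$ and $y=tv$, with $s,t\ge0$ and $\|u\|=\|v\|=1$. Take the subgradients $x^*=sJu$ and $y^*=tJv$, and put $h=y-x$. Then

$$
B_x(h)=\tfrac12(s-t)^2+st\big(1-\langle v,Ju\rangle\big).
$$

The same formula with $x$ and $y$ exchanged gives $B_y(-h)$. So (4.1) implies $B_x(h)\le KB_y(-h)$, and therefore

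$$
B_x(2h)-2B_x(h)=f(y+h)+f(y-h)-2f(y)=B_y(h)+B_y(-h)\ge K^{-1}B_x(h).
$$

Thus $\theta=2K/(2K+1)$ works. $\square$

**Proposition 4.2.** *A Banach space has property $(\Gamma)$ if and only if it satisfies (4.1).*

**Proof.** Under either hypothesis the norm is Gâteaux differentiable away from $0$, by definition or by Lemma 4.1. Its gradient $J$ is then the only norming map.

For unit vectors $x,y$ put $\sigma=\langle y,Jx\rangle$ and $\tau=\langle x,Jy\rangle$. The vectors $h$ with $\langle h,Jx\rangle=0$ are exactly those of the form $h=y/\sigma-x$ with $\|y\|=1$ and $\sigma>0$. So (1.3) says that

$$
1-\sigma\tau\le C(1-\sigma)\qquad\text{whenever }\sigma>0.
$$

The numbers $1-\sigma\tau$ and $1-\tau$ differ by at most $1-\sigma$. Hence such a $C$ exists if and only if there is a $K$ with $1-\tau\le K(1-\sigma)$ whenever $\sigma>0$. For $\sigma\le0$ we always have $1-\tau\le2(1-\sigma)$. This gives the equivalence with (4.1), after exchanging $x$ and $y$. $\square$

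**Theorem 4.3.** *The weak dual greedy algorithm converges in every Banach space with property $(\Gamma)$.*

**Proof.** By Proposition 4.2 and Lemma 4.1, Theorem 3.1 applies to $\frac12\|x\|^2$. It gives $\|x_n\|\to0$. $\square$

## 5. Spaces with property $(\Gamma)$

For a separable Hilbert space $\mathcal H$, the Schatten ideal $\mathcal S_p(\mathcal H)$ is the space of compact operators with $\|T\|^p=\operatorname{tr}|T|^p<\infty$.

**Theorem 5.1.** *For $1<p<\infty$, the space $\mathcal S_p(\mathcal H)$ has property $(\Gamma)$. Hence the algorithm converges in it.*

**Proof.** For real $s,t$ put $\varphi(t)=|t|^p/p$ and $b(s,t)=\varphi(t)-\varphi(s)-\varphi'(s)(t-s)$. By strict convexity, $b(s,t)>0$ for $s\ne t$. The ratio $b(1,t)/b(t,1)$ is continuous for $t\ne1$. It tends to $1$ as $t\to1$, by Taylor's formula, and to $1/(p-1)$ as $|t|\to\infty$. So it is bounded by some $K\ge1$. By homogeneity and continuity,

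$$
b(s,t)\le K\,b(t,s),\qquad s,t\in\mathbb R. \tag{5.1}
$$

The map

$$
T\mapsto2^{-1/p}\begin{pmatrix}0&T\\T^*&0\end{pmatrix}
$$

is a real-linear isometry of $\mathcal S_p(\mathcal H)$ into the self-adjoint part $Y$ of $\mathcal S_p(\mathcal H\oplus\mathcal H)$. Condition (4.1) passes to subspaces by restriction of functionals, so it suffices to check it in $Y$.

Let $x,y\in Y$ be unit vectors. By the spectral theorem they have orthonormal eigenbases $(u_i)$ and $(v_j)$, with eigenvalues $(s_i)$ and $(t_j)$. The matrix $w_{ij}=|(u_i,v_j)|^2$ has all row and column sums equal to $1$, so

$$
\sum_{i,j}w_{ij}|s_i|^p=\sum_{i,j}w_{ij}|t_j|^p=1.
$$

Define $Jx=\operatorname{tr}(\varphi'(x)\,\cdot\,)$, so that

$$
\langle y,Jx\rangle=\sum_i\varphi'(s_i)\,(yu_i,u_i)=\sum_{i,j}w_{ij}\,\varphi'(s_i)\,t_j .
$$

By Hölder's inequality with weights $w_{ij}$, this series converges absolutely and its sum has modulus at most $1$. Also $\langle x,Jx\rangle=1$, so $J$ is a norming map. Expanding $b$ and using $s\varphi'(s)=|s|^p$, we obtain

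$$
1-\langle y,Jx\rangle=\sum_{i,j}w_{ij}\,b(s_i,t_j),\qquad
1-\langle x,Jy\rangle=\sum_{i,j}w_{ij}\,b(t_j,s_i). \tag{5.2}
$$

Now (5.1) gives (4.1). Apply Proposition 4.2 and Theorem 4.3. $\square$

**Remark.** The constant in (4.1) for $\mathcal S_p$ is thus no larger than the best constant in the scalar inequality (5.1).

A real Banach lattice is *$p$-convex* and *$q$-concave with constants one* if all finite families of vectors satisfy

$$
\Big\|\Big(\sum|x_i|^p\Big)^{1/p}\Big\|\le\Big(\sum\|x_i\|^p\Big)^{1/p},\qquad
\Big(\sum\|x_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\|.
$$

These expressions are defined by the usual functional calculus. Under it, an inequality between continuous, positively $1$-homogeneous functions on $\mathbb R^n$ remains true when lattice elements are substituted for the variables [10, Theorem 1.d.1].

**Theorem 5.2.** *Let $1<p\le q<\infty$. A Banach lattice that is $p$-convex and $q$-concave with constants one has property $(\Gamma)$. Hence the algorithm converges in it.*

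**Proof.** There is $0<\eta\le\frac12$ such that, for all real $u,v$,

$$
\big(\eta|u+2v|^q+\eta|u-2v|^q+(1-2\eta)|u|^q\big)^{1/q}\le\big(\tfrac12|u+v|^p+\tfrac12|u-v|^p\big)^{1/p}. \tag{5.3}
$$

Indeed, by homogeneity, symmetry and continuity we may take $u=1$ and $v=t>0$. We then need an upper bound for

$$
\frac{|1+2t|^q+|1-2t|^q-2}{\big(\frac12|1+t|^p+\frac12|1-t|^p\big)^{q/p}-1}.
$$

The denominator is positive by strict convexity. The quotient is continuous, with limit $8(q-1)/(p-1)$ at $0$ and limit $2^{q+1}$ at $\infty$, so it is bounded.

Now let $x=u+v$ and $y=u-v$ be unit vectors of the lattice. By $p$-convexity, the right side of (5.3) has norm at most $1$. Applying $q$-concavity to the left side, and then Jensen's inequality, we get

$$
\eta\|u+2v\|+\eta\|u-2v\|+(1-2\eta)\|u\|\le1. \tag{5.4}
$$

Take any norming map $J$, and put $\alpha=1-\langle y,Jx\rangle$ and $\beta=1-\langle x,Jy\rangle$. Then

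$$
\|u+2v\|\ge\langle u+2v,Jx\rangle=1+\tfrac\alpha2,\qquad
\|u-2v\|\ge1,\qquad
\|u\|\ge\langle u,Jy\rangle=1-\tfrac\beta2,
$$

where the middle inequality follows from $\langle u-2v,Jy\rangle=1+\frac\beta2$. Substituting in (5.4) gives $\eta\alpha\le(1-2\eta)\beta$. So (4.1) holds with $K=1/\eta$, and Proposition 4.2 and Theorem 4.3 apply. $\square$
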